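\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\MM}{{\mathbb M}}
\renewcommand{\SS}{{\mathbb S}}
\renewcommand{\a}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent{\bf #1}}
\newcommand{\step}[1]{\par\vspace{0.2cm}\noindent{\bf #1}}

\begin{document}

\begin{center}
{\bf Exchangeable Sums with Regularly Varying Norming:\\
When Are the Limits Mixtures of Stable Laws?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1pc}

\begin{abstract}
\noindent Let $(X_n)$ be exchangeable and let $T_n=(X_1+\dots+X_n)/b_n$, where $b_n$ varies regularly with index
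$1/\a$ and $\a\in(0,1)\cup(1,2)$. A necessary and sufficient condition for convergence in law of $T_n$ is given in
terms of real random variables, with no assumption on the conditional laws. When the conditional tails are balanced
with skewness $\beta$, the limit is bound to be a mixture of $\a$-stable laws with a common centre if and only if
$\beta\in\{-1,0,1\}$. In these three cases the limits and their domains of attraction are determined. For every
other $\beta$ there are limiting distribution functions with singularities of order $1/2$, up to logarithms, at a
dense subset of a half-line, and this order is the worst possible away from the origin. If no balance is imposed,
every compactly supported density that is H\"older of order greater than $1/2$ becomes a limit law once it is mixed,
with positive weight, with a suitable scale mixture of symmetric stable laws.

\vspace{0.4cm} \noindent\textbf{AMS classification:} 60F05, 60G09, 60E07
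\end{abstract}

\vspace{0.4cm}

\noindent 1. {\bf Motivations and plan of the paper.} By de~Finetti's theorem, the terms of an infinite exchangeable
sequence of random variables (r.v.'s, for short) are independent and identically distributed (i.i.d.) given a random
probability measure (p.m.) $p^*$. Normed sums of i.i.d. r.v.'s have only stable limits, so one expects mixtures of
stable laws to be the limits in the exchangeable case. Gaussian limits are well understood. They were treated under
moment assumptions in \cite{BCRT}, and in full generality by Klass and Teicher \cite{KT}, who also showed that the
sums may converge although $p^*$ lies almost surely in no domain of attraction. An approach through partially
exchangeable arrays is developed in \cite{FLR96}, and mixtures of Gaussians are studied in \cite{JH} under a
negligibility condition. For degenerate limits see the recent paper \cite{BKS}.

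The closest work on non-Gaussian limits, and our starting point, is that of Fortini, Ladelli and Regazzini
\cite{FLR}. It deals mainly with the joint convergence of infinitely many rows of an array. For a single sequence,
its Theorem~10 gives a criterion for convergence to a mixture of symmetric stable laws, under the hypothesis that
the rescaled tails of $p^*$ already converge in law to a random symmetric stable L\'evy measure. The authors observe
that their method does not in general give necessary and sufficient conditions for a single sequence, and they close
by asking for criteria based on random numbers rather than random measures. Thus two questions remain. When do the
normed sums of one exchangeable sequence converge? Must the limit be a mixture of stable laws? The difficulty is
that the laws of the sums do not determine the law of $p^*$; see \cite{EZ}, \cite{Lin}.

We answer both questions for the sums
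\begin{equation}\label{Tn}
T_n:=\frac{X_1+\dots+X_n}{b_n},\qquad b_n=n^{1/\a}h(n),\qquad \a\in(0,1)\cup(1,2),
\end{equation}
where $h$ is slowly varying. The index $\a$ and the constants $b_n$ are fixed throughout. A centering linear in $n$
is covered by shifting the summands. A {\em limit law} is a weak limit of the laws of $T_n$ for some exchangeable
sequence. As in \cite{FLR}, a {\em mixture of $\a$-stable laws} is a p.m. with characteristic function (c.f.)
\begin{equation}\label{mix}
e^{i\gamma u}\int_{[0,\infty)\times[-1,1]}
\exp\Big\{-c|u|^\a\Big(1-i\beta\tan\frac{\pi\a}{2}\sgn u\Big)\Big\}M(dc\,d\beta),
\end{equation}
where $M$ is a p.m. and $\gamma$ is a constant. (If $\gamma$ were mixed too, every law would qualify. Our sign for
$\beta$ is opposite to that in \cite{FLR}.) The classical condition of balance of the tails reads
\begin{equation}
\frac{p^*((x,+\infty))-p^*((-\infty,-x))}{p^*([-x,x]^c)}\overset{P}{\to}\beta\qquad(x\to+\infty),
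\tag{$B_\beta$}
\end{equation}
with $\beta$ in $[-1,1]$ and $0/0:=\beta$. It does not require the tails to vary regularly.

The main result is that {\em $(B_\beta)$ forces the limit of \eqref{Tn} to be a mixture of $\a$-stable laws exactly
when $\beta$ is $-1$, $0$ or $1$}. Section~2 collects the tools. Section~3 contains the general convergence
criterion (Theorem~1) and the solution of the three regular cases (Theorem~2). Section~4 treats the remaining values
of $\beta$ (Theorem~3), shows that the singularities found there have the worst possible exponent (Theorem~4), and
shows how large the class of limit laws is when no balance is imposed (Theorem~5). The examples also show that
Theorem~3 of \cite{FLR} does not hold as stated; see Remark~1. Section~5 lists what is left open.

\vspace{0.4cm}

\noindent 2. {\bf Methodological background.} Put $H:=1/\a$, and write $\tilde\mu$ for the c.f. of a p.m. $\mu$.
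Fix an increasing homeomorphism $b$ of $(0,+\infty)$, regularly varying at infinity with index $H$, such that
$b(n)\sim b_n$. For this and the other facts on regular variation used below, see Chapter~1 of \cite{BGT}.

Let $\II$ be the set of {\em exponents} $\psi$ of infinitely divisible c.f.'s $e^{-\psi}$, that is
\[
\psi(u)=-i\gamma u+\int_\RR\Big(1-e^{iux}+\frac{iux}{1+x^2}\Big)\frac{1+x^2}{x^2}\rho(dx),
\]
with $\gamma$ real and $\rho$ a finite measure. The L\'evy measure of $\psi$ is $x^{-2}(1+x^2)\rho(dx)$ on
$\RR\setminus\{0\}$. Locally uniform convergence of the exponents, weak convergence of the laws, and convergence of
$\gamma$ together with weak convergence of $\rho$ are equivalent (Section~19 of \cite{GK}). They make $\II$ a Polish
space. If $k$ is bounded, continuous, twice differentiable at $0$, and $k(0)=0$, then
\[
\langle\psi,k\rangle:=\gamma k'(0)+\int_\RR\Big(k(x)-\frac{k'(0)x}{1+x^2}\Big)\frac{1+x^2}{x^2}\rho(dx)
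\]
is therefore a continuous function of $\psi$. For real $r>0$ consider the random exponent
\[
\psi_r^*(u):=r\int_\RR\big(1-e^{iux/b(r)}\big)p^*(dx),\qquad\text{for which}\qquad
\langle\psi_r^*,k\rangle=r\int_\RR k\big(x/b(r)\big)p^*(dx).
\]
Given $z>0$, define $r'$ by $b(r')=b(r)/z$. Then
\begin{equation}\label{change}
\langle\psi_r^*,k(z\,\cdot)\rangle=\frac r{r'}\langle\psi_{r'}^*,k\rangle,\qquad\text{and}\qquad
\frac r{r'}\to z^\a\quad(r\to+\infty).
\end{equation}
We use the subsequence method of \cite{FLR96} and \cite{FLR} in the following form.

\head{Lemma 1.} {\em The law of $T_n$ converges weakly to a p.m. $\mu$ if and only if
$Ee^{-\psi^*_r(u)}\to\tilde\mu(u)$ for every $u$, as $r\to+\infty$. In this case every sequence $r_k\to+\infty$ has
a subsequence along which $\psi_r^*$ converges in law in $\II$, and each such limit $\psi$ satisfies
\begin{equation}\label{self}
Ee^{-t\psi(u)}=\lim_{r\to+\infty}Ee^{-t\psi_r^*(u)}=\tilde\mu(t^Hu)\qquad(t>0,\ u\in\RR).
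\end{equation}}

\step{Proof.} The function $Ee^{-t\psi_r^*}$ is the c.f. of $(X_1+\dots+X_N)/b(r)$, where $N$ is an independent
Poisson r.v. with mean $tr$. Since $b_N/b(r)\to t^H$ in probability, convergence of $T_n$ gives the second equality
in \eqref{self}.

Conversely, assume that equality for $t=1$. Along any sequence $r_k\to+\infty$, the random laws with c.f.'s
$e^{-\psi_r^*}$ have tight expectations. By Markov's inequality and Prokhorov's theorem they are tight as random
p.m.'s. Infinitely divisible laws form a closed set, so $(\psi^*_{r_k})$ is tight in $\II$. In particular
$\psi_n^*(u)$ is bounded in probability, whence $E(1-\psi_n^*(u)/n)^n-Ee^{-\psi_n^*(u)}\to0$. The first term is the
c.f. of $T_nb_n/b(n)$, so $T_n$ converges. The first equality in \eqref{self} follows from $\Re\psi\ge0$.
$\blacksquare$
\vspace{0.2cm}

Next we describe a way of producing limit laws. Let $\LL$ be the set of L\'evy measures $\nu$ such that
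$\sup_{x>0}x^\a\nu([-x,x]^c)<+\infty$. For $\nu$ in $\LL$, let $L^\nu$ be a L\'evy process with exponent
\[
\psi_\nu(u):=\int e_\a(ux)\nu(dx),\qquad
e_\a(x):=\begin{cases}1-e^{ix}&\text{if }\a<1,\\ 1-e^{ix}+ix&\text{if }\a>1.\end{cases}
\]
Put $R_t\nu:=t\nu(t^H\cdot)$. Then $L^\nu_t/t^H$ has exponent $\psi_{R_t\nu}$, and $R_t$ preserves the above
supremum. Call $\nu$ {\em $\beta$-balanced} if $(1-\beta)\nu((x,+\infty))=(1+\beta)\nu((-\infty,-x))$ for every
$x>0$.

Let $\SS$ be the class of p.m.'s with c.f. $Ee^{-\psi_{\nu^*}}$, where $\nu^*$ is a random element of $\LL$ such
that $R_t\nu^*\overset{d}{=}\nu^*$ for every $t>0$. This class contains the strictly $\a$-stable laws. It is closed
under countable mixtures and under multiplication by an independent nonzero r.v.

\head{Lemma 2.} {\em Every $\mu$ in $\SS$ is a limit law. If $\nu^*$ is a.s. $\beta$-balanced, the exchangeable
sequence can be chosen to satisfy $(B_\beta)$.}

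\step{Proof.} Put $g(x):=b(|x|^\a)\sgn x$. This function is odd, increasing, and regularly varying with index $1$.
Let $x_0$ be the least positive integer with $\nu^*([-x_0,x_0]^c)\le1/2$. Define $p^*$ as the image under $g$ of the
restriction of $\nu^*$ to $[-x_0,x_0]^c$, completed to a p.m. by one atom. The atom is placed at $0$ if $\a<1$, and
so that $p^*$ has mean zero if $\a>1$. If $\nu^*$ is $\beta$-balanced, the ratio in $(B_\beta)$ equals $\beta$ for
all large $x$.

Fix a realization of $\nu^*$ and put $g_n(x):=g(n^Hx)/g(n^H)$. Since $n/b(n)^2\to0$, the atom is negligible and
\[
\psi_n^*(u)=\int_{|x|>x_0n^{-H}}e_\a(ug_n(x))\,R_n\nu^*(dx)+o(1).
\]
Here $g_n(x)\to x$ uniformly on compact subsets of $\RR\setminus\{0\}$. By Potter's bounds, on the domain of
integration $|g_n(x)|$ is at most a constant times $\max(|x|^{1-\e},|x|^{1+\e})$. Choose $\e>0$ with $1-\e>\a$ if
$\a<1$, and with $1+\e<\a<2(1-\e)$ if $\a>1$. The tails of $R_n\nu^*$ are $O(x^{-\a})$ uniformly in $n$, so small
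and large values of $|x|$ contribute uniformly little. Hence $\psi_n^*(u)-\psi_{R_n\nu^*}(u)\to0$, both terms being
bounded, and
\begin{equation}\label{merge}
\big(1-\psi_n^*(u)/n\big)^n-e^{-\psi_{R_n\nu^*}(u)}\to0\qquad\text{a.s.}
\end{equation}
The second term has expectation $\tilde\mu(u)$ for every $n$. $\blacksquare$
\vspace{0.2cm}

If $\nu\in\LL$ and $R_q\nu=\nu$ for some $q>1$, then $L^\nu$ is semistable. Taking $\nu^*=R_{q^U}\nu$, with $U$
uniform on $(-1/2,1/2)$, one sees that $\SS$ contains
\begin{equation}\label{phase}
\frac1{\log q}\int_{q^{-1/2}}^{q^{1/2}}P\{L_t^\nu/t^H\in\cdot\,\}\frac{dt}t.
\end{equation}
Such averages of semistable laws occur in almost sure limit theory \cite{BCCM}. For self-similar processes built
from scale-invariant point processes, see \cite{OV85}.

\head{Example 1.} Put
\begin{equation}\label{twopoint}
\lambda_x:=\frac{1+\beta}2\delta_x+\frac{1-\beta}2\delta_{-x}\qquad(x>0)
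\end{equation}
and $\nu:=\sum_{m\in\ZZ}R_{q^m}\lambda_1$. None of the laws mixed in \eqref{phase} is stable. Yet, if $\beta=0$,
then $\psi_{\nu^*}(u)\overset{d}{=}c^*|u|^\a$ for each fixed $u$, with
\[
c^*=\sum_{m\in\ZZ}q^{m+U}\big(1-\cos q^{-(m+U)H}\big).
\]
So \eqref{phase} is also a mixture of symmetric stable laws. Theorem~2 shows that a similar coincidence occurs for
$\beta=\pm1$. $\blacksquare$

\vspace{0.4cm}

\noindent 3. {\bf Central limit problem for a single sequence.} Because of \eqref{change}, it is enough to look at
$\psi_r^*$ at one point. A similar reduction was used for maxima of exchangeable r.v.'s by Berman \cite{Berman}.
Let $\Theta$ be a standard Cauchy r.v., independent of $p^*$, and put
\[
W_r:=r\int_\RR\Big\{\sin\frac x{b(r)}+\Theta\Big(1-\cos\frac x{b(r)}\Big)\Big\}p^*(dx).
\]

\head{Theorem 1.} {\em For any exchangeable sequence, in order that the sums \eqref{Tn} converge in law it is
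necessary and sufficient that $W_r$ converge in law to some r.v. $W$, as $r\to+\infty$ through real values. The
limiting c.f. is then $Ee^{iu^\a W}$ for $u\ge0$.}

\step{Proof. Necessity.} For $t\ge0$ one has $Ee^{itW_r}=Ee^{-t\psi_r^*(1)}$. By \eqref{self} this tends to
$\tilde\mu(t^H)$, which is continuous at $0$.

\noindent{\bf Sufficiency.} The c.f.'s of $W_r$ converge locally uniformly. So \eqref{change}, with $z=u>0$, gives
$Ee^{-\psi_r^*(u)}=Ee^{i(r/r')W_{r'}}\to Ee^{iu^\a W}$. Apply L\'evy's continuity theorem and Lemma~1.
$\blacksquare$
\vspace{0.2cm}

We go on to identify the limits when $\beta\in\{-1,0,1\}$. If the L\'evy measure of $\psi$ vanishes on
$(-\infty,0)$, we say that $\psi$ has no negative jumps. Then $z\mapsto\psi(iz)$ extends continuously to
$\Re z\ge0$ and is analytic for $\Re z>0$, with $e^{-\psi(iz)}$ the Laplace transform of the corresponding law. Put
\[
\omega:=1-i\tan\frac{\pi\a}2,\qquad C(z):=\cos\frac{\pi\a}2\cdot\frac{\psi(iz)}{z^\a}\qquad(\Re z\ge0,\ z\ne0),
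\]
with the principal power. Note that $C(-iu)=\psi(u)/(\omega u^\a)$ for $u>0$.

\head{Lemma 3.} {\em Let $\psi$ be a random exponent which a.s. has no negative jumps and satisfies $C(z)\ge0$ for
all $z>0$. The following are equivalent:

\noindent{\rm(a)} the law of $C(z)$ does not depend on $z>0$;

\noindent{\rm(b)} the function $t\mapsto Ee^{-t\psi(u)/u^\a}$, $t>0$, does not depend on $u>0$.

\noindent When they hold, the function in {\rm(b)} equals $Ee^{-t\omega C(1)}$ and determines the law of $C(1)$.}

\step{Proof.} We first show that $C(z)$ stays in a fixed sector which omits the negative axis. Fix $\psi$, and let
$Y$ have exponent $\psi$, Gaussian variance $\sigma^2$ and L\'evy measure $\nu$.

If $\a<1$, then $Ee^{-zY}\le1$ for all $z>0$, so $Y\ge0$. Hence $\Re\psi(iz)\ge0$ for $\Re z\ge0$, and
$|\arg C(z)|\le(1+\a)\pi/2$. If $\a>1$, then $Ee^{-zY}\ge1$ for all $z>0$, so $EY$ is finite and nonpositive. Hence
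\[
-\frac{\psi(iz)}z=-EY+\frac{\sigma^2z}2+\int_0^\infty(1-e^{-zx})\nu((x,+\infty))dx
\]
has nonnegative real part for $\Re z\ge0$, and $|\arg C(z)|\le\a\pi/2$.

In both cases $|1+C(z)|$ is bounded below by a positive constant depending only on $\a$. Therefore the functions
\[
F_n(z):=E(1+C(z))^{-n}\qquad(n\ge1)
\]
are continuous on $\{\Re z\ge0,\ z\ne0\}$ and analytic in the interior. By the identity theorem and the reflection
principle, $F_n$ is constant on $(0,+\infty)$ if and only if it is constant on $\{-iu:u>0\}$, and then it is
constant everywhere.

For $z>0$, the $F_n(z)$ are the moments of a r.v. in $(0,1]$, so they determine the law of $C(z)$. On the other
hand, for any complex r.v. $Z$ with $\Re Z\ge0$,
\begin{equation}\label{taylor}
E(1+Z/\omega)^{-n}=\frac{\omega^n}{(n-1)!}\int_0^\infty t^{n-1}e^{-\omega t}Ee^{-tZ}dt,
\end{equation}
because $\Re\omega=1$. Up to known factors, these numbers are the Taylor coefficients at $\omega$ of the Laplace
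transform of $t\mapsto Ee^{-tZ}$. So they determine this function, and are determined by it. For $Z=\psi(u)/u^\a$
the left side of \eqref{taylor} is $F_n(-iu)$, which proves the equivalence. For $Z=\omega C(1)$ it is $F_n(1)$,
which proves the last assertion. $\blacksquare$
\vspace{0.2cm}

The random numbers relevant to the three cases are
\[
c_r^*:=r\int_\RR k_\beta\big(x/b(r)\big)p^*(dx),\qquad k_0(x):=1-e^{ix},\qquad
k_{\pm1}(x):=\big(1-e^{-\max(\pm x,-1)}\big)\cos\frac{\pi\a}2.
\]
For $\beta=0$ they are complex, so the condition below requires their imaginary parts to tend to zero in
probability.

\head{Theorem 2.} {\em Let $(B_\beta)$ hold with $\beta\in\{-1,0,1\}$. In order that the sums \eqref{Tn} converge in
law it is necessary and sufficient that $c_r^*$ converge in law to a real r.v. $c^*\ge0$, as $r\to+\infty$ through
real values. The limiting c.f. is then
\begin{equation}\label{limit}
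E\exp\Big\{-c^*|u|^\a\Big(1-i\beta\tan\frac{\pi\a}2\sgn u\Big)\Big\}.
\end{equation}
The law of $c^*$ is determined by the limit, and it can be any p.m. on $[0,+\infty)$.}

\step{Proof.} The case $\beta=-1$ follows from the case $\beta=1$ by a change of sign.

Suppose $\psi^*_r$ converges in law along a sequence $r_k\to+\infty$, and let $\nu$ be the L\'evy measure of the
limit. For all but countably many $x>0$, the pair
\[
\big(rp^*((xb(r),+\infty)),\ rp^*((-\infty,-xb(r)))\big)
\]
converges in law along $(r_k)$ to $(\nu((x,+\infty)),\nu((-\infty,-x)))$. So $(B_\beta)$ implies that $\nu$ is a.s.
$\beta$-balanced. We use this in both directions.

\noindent{\bf Necessity.} Let $\mu$ be the limit law and $\psi$ a subsequential limit as in Lemma~1. Since
$c_r^*=\langle\psi_r^*,k_\beta\rangle$, it is enough to show that $c^*:=\langle\psi,k_\beta\rangle$ is nonnegative,
that $\tilde\mu$ is given by \eqref{limit}, and that $\mu$ determines the law of $c^*$.

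Let $\beta=0$. Then $\psi(u)=\Re\psi(u)-i\gamma u$ with a random $\gamma$. The random law with exponent
$t\psi(u/t^H)$ is symmetric about $\gamma t^{1-H}$, and by \eqref{self} its expectation is $\mu$. Therefore
\[
P\{|\gamma|t^{1-H}>x\}\le2\mu([-x,x]^c).
\]
Letting $t^{1-H}\to+\infty$ and then $x\to+\infty$ gives $\gamma=0$ a.s. Thus $c^*=\psi(1)\ge0$, and its Laplace
transform is $\tilde\mu(t^H)$.

Let $\beta=1$. Then $\psi$ has no negative jumps. By \eqref{self}, the random law with exponent $t\psi(u/t)$ has
expected c.f. $\tilde\mu(t^{H-1}u)$. Hence it tends in probability to $\delta_0$ when $t^{H-1}\to0$. Applying
$\langle\cdot,k_1\rangle$ gives $t\psi(i/t)\to0$ in probability. Now $\psi(iz)$ is concave on $[0,+\infty)$ and
vanishes at $0$, so $\psi(iz)/z$ is nonincreasing. We have just shown that its limit is zero at $+\infty$ if $\a<1$,
and at $0$ if $\a>1$. In either case $C(z)\ge0$ for all $z>0$, a.s. Finally, \eqref{self} gives
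$Ee^{-t\psi(u)/u^\a}=\tilde\mu(t^H)$ for every $u>0$. Since $c^*=C(1)$, Lemma~3 yields what is required.

\noindent{\bf Sufficiency.} If $\beta=0$, then $W_r$ converges in law to $\Theta c^*$, and Theorem~1 applies.

Let $\beta=1$, and let $(\gamma_r,\rho_r)$ be the parameters of $\psi^*_r$. We first prove tightness. Put
$k(x):=1-e^{-\max(x,-1)}$. By \eqref{change}, $\langle\psi_r^*,k(z\,\cdot)\rangle$ converges in law for each $z>0$.
The function $2k(x)-k(2x)$ is bounded, and equals $(1-e^{-x})^2$ for $x\ge-1/2$. So there are constants $a,K>0$
with
\[
\langle\psi_r^*,2k-k(2\,\cdot)\rangle\ge a\rho_r(\RR)-Krp^*((-\infty,-b(r)/2)).
\]
By $(B_1)$, the last term is $\rho_r(\RR)$ times a factor which tends to zero in probability. Hence $\rho_r(\RR)$ is
bounded in probability as $r\to+\infty$. So is $\gamma_r$, since it differs from $\langle\psi_r^*,k\rangle$ by at
most a constant times $\rho_r(\RR)$. Moreover, if $b(r')=xb(r)$, then
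\[
\rho_r([-x,x]^c)\le rp^*([-b(r'),b(r')]^c)\le2\frac r{r'}\rho_{r'}(\RR),\qquad \frac r{r'}\to x^{-\a}.
\]
Thus $\psi_r^*$ is tight in $\II$ along every sequence $r_k\to+\infty$.

Any subsequential limit $\psi$ has no negative jumps. By \eqref{change},
$C(z)=z^{-\a}\langle\psi,k_1(z\,\cdot)\rangle$ has the law of $c^*$ for each $z>0$. By continuity, a.s. $C(z)\ge0$
for all $z>0$. Lemma~3 now shows that $Ee^{-\psi(u)}$ equals \eqref{limit}, whatever the subsequence, and Lemma~1
concludes the argument.

Lastly, every law of $c^*$ occurs: apply Lemma~2 to $c^*$ times a stable L\'evy measure. $\blacksquare$

\vspace{0.4cm}

\noindent 4. {\bf Limits which are not mixtures of stable laws.} From now on $K$ and $a$ denote positive constants,
depending at most on $\a$ and $\beta$ unless otherwise stated, which may change from line to line. We put
\[
\varsigma:=\sgn(\a-1),\qquad I(y,\e):=\{x:|x/y-1|\le\e\}\quad(y\ne0),\qquad \|D\|_0:=E\min(|D|,1).
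\]
The next lemma says that a given compound Poisson process can be followed, with a small error, over a whole period
of a semistable process. For $q\ge2$ write $\nu^{[q]}:=\sum_{m\in\ZZ}R_{q^m}\nu$.

\head{Lemma 4.} {\em Let $\nu(\RR)\le K_0q^{1/4}$ and $\int(|x|+x^2)\nu(dx)\le K_0$. Then $\nu^{[q]}$ belongs to
$\LL$ and is $R_q$-invariant. For $q^{-1/2}\le t\le q^{1/2}$,
\[
L_t^{\nu^{[q]}}/t^H\overset{d}{=}L_t^\nu/t^H+D_t,\qquad\|D_t\|_0\le Kq^{-a},
\]
where $D_t$ is independent of $L^\nu_t$, and $K,a$ depend only on $\a$ and $K_0$.}

\step{Proof.} Invariance is clear. Since $2H>1$,
\[
\nu^{[q]}([-1,1]^c)\le\sum_mq^m\min\big(\nu(\RR),K_0q^{-2mH}\big)<+\infty,
\]
and together with invariance this gives $\nu^{[q]}\in\LL$.

The r.v. $D_t$ is the sum, over $m\ne0$, of independent copies of $L^\nu_s/s^H$ with $s=tq^m$. These values of $s$
form two geometric progressions, one below $q^{-1/2}$ and one above $q^{1/2}$. If $\a>1$, then
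$E|L_s^\nu|\le\min(2K_0s,\sqrt{K_0s})$. If $\a<1$, then $E|L_s^\nu|\le K_0s$ and $P\{L_s^\nu\ne0\}\le K_0q^{1/4}s$.
So $\|L_s^\nu/s^H\|_0$ is at most $K\min(s^{1-H},s^{1/2-H})$ in the first case, and at most
$K\min(q^{1/4}s,s^{1-H})$ in the second. Sum these bounds, using subadditivity of $\|\cdot\|_0$. $\blacksquare$

\vspace{0.4cm}

\noindent 4.1 {\bf The remaining values of the skewness.} The atoms of a compound Poisson process with drift move
along straight lines in the time-space plane. If one of these lines touches a curve $t\mapsto yt^H$, it stays
within distance $\e$ of the curve for a time of order $\sqrt\e$. This produces a singularity in the average
\eqref{phase}. Under $(B_\beta)$ the construction needs a drift, hence $\beta\ne0$, and jumps of the less frequent
sign, hence $|\beta|\ne1$.

\head{Theorem 3.} {\em In order that every limit of the sums \eqref{Tn} under $(B_\beta)$ be a mixture of
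$\a$-stable laws, it is necessary and sufficient that $\beta\in\{-1,0,1\}$.

More precisely, if $0<|\beta|<1$, there is an exchangeable sequence satisfying $(B_\beta)$ whose sums converge in
law to a p.m. $\mu$ such that
\begin{equation}\label{lower}
\liminf_{\e\downarrow0}\ \frac{\log^3(1/\e)}{\sqrt\e}\,\mu(I(y,\e))>0
\end{equation}
for all $y$ in a dense subset of a half-line.}

\step{Proof.} Sufficiency is contained in Theorem~2.

We check that \eqref{lower} rules out \eqref{mix}. If $f$ is a strictly $\a$-stable density with c.f. $\phi$, then
\[
|x|f(x)\le\frac1{2\pi}\int_\RR|\phi'(u)|du\le\frac1{\pi|\cos(\pi\a/2)|}.
\]
Hence, away from $\gamma$, a mixture \eqref{mix} has a density bounded by $K/|x-\gamma|$. It can therefore satisfy
\eqref{lower} at one point at most.

For the construction we may assume $0<\beta<1$. With $\lambda_x$ as in \eqref{twopoint}, put
\[
\nu:=\lambda_1\quad\text{if }\a>1,\qquad\nu:=\lambda_1+q^{1/4}\lambda_{q^{-1/4}}\quad\text{if }\a<1.
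\]
In both cases $\nu^{[q]}$ is $\beta$-balanced, Lemma~4 applies, and
\[
L_t^\nu=M_t-\varsigma\beta t+D_t'.
\]
Here $M$ is a compound Poisson process with L\'evy measure $\lambda_1$, and $D'_t$ is independent of $M$, centered,
with variance at most $q^{-1/4}t$.

The function $y(t):=-(1+\varsigma\beta t)/t^H$ has a critical point at $t_0:=H/(\beta|1-H|)$, and $y(t_0)\ne0$.
For small $\e$ and $|t-t_0|\le a\sqrt\e$, we therefore have $y(t)\in I(y(t_0),\e/2)$. Also $P\{M_t=-1\}\ge a$,
because $\beta<1$. Take for $q$ a sufficiently large fixed power of $1/\e$. By Lemma~4, for the same values of $t$,
\[
P\{|D_t+D_t'/t^H|\le|y(t_0)|\e/2\}\ge1/2.
\]
By independence, the average \eqref{phase} for $\nu^{[q]}$, say $\mu_\e$, satisfies
\[
\mu_\e\big(I(y(t_0),\e)\big)\ge a\sqrt\e/\log(1/\e).
\]
Mix the laws $\mu_{2^{-j}}$, for all large $j$, with weights proportional to $j^{-2}$. The result satisfies
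\eqref{lower} at $y(t_0)$. Then multiply by an independent positive r.v. which charges every positive rational. Both
operations preserve $\SS$ and $\beta$-balance, so Lemma~2 applies. $\blacksquare$

\head{Remark 1.} Let an array $(X_{ij})$ be conditionally i.i.d. given the p.m. $p^*$ of this example. By
\eqref{merge}, the normed sums of its first $m$ rows converge jointly, with limiting c.f.
$E\prod_{k\le m}e^{-\psi_{\nu^*}(u_k)}$. Theorem~3 of \cite{FLR} would then make $\mu$ a mixture \eqref{mix}, which
it is not. The gap is in the proof of Theorem~2 of that paper. There, uniqueness of de~Finetti's measure is used to
identify a random law almost surely with its rescaled convolution powers, whereas it can give at most equality in
law. $\blacksquare$
\vspace{0.2cm}

The exponent $1/2$ in \eqref{lower} cannot be lowered. The following is a quantitative form, in our setting, of a
result of O'Brien and Vervaat \cite{OV83}: marginals of self-similar processes with stationary increments and
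$H\ne1$ have no atoms away from $0$.

\head{Theorem 4.} {\em Every limit law $\mu$ of the sums \eqref{Tn} satisfies
\[
\mu(I(y,\e))\le K\sqrt{\e\log(1/\e)}\qquad(y\ne0,\ 0<\e\le1/2),
\]
with $K$ depending only on $\a$.}

\step{Proof.} Dividing the summands by $y$, we may take $y=1$. Let $\psi$ be as in Lemma~1 and let $Y$ be, given
$\psi$, a L\'evy process with exponent $\psi$. Then $Y$ has stationary increments, and $Y_t/t^H$ has law $\mu$. The
Lebesgue measure $|A|$ of
\[
A:=\{t\in[1,2]:|Y_t-t^H|\le\e t^H\}
\]
thus has expectation $\mu(I(1,\e))$. Put $g_v(t):=(t+v)^H-t^H$. If $t$ and $t+v$ are in $A$, then
$|Y_{t+v}-Y_t-g_v(t)|\le2^{H+1}\e$. Therefore
\[
E|A|^2\le2\int_0^1\!\int_1^{2-v}P\{|Y_v-g_v(t)|\le2^{H+1}\e\}\,dt\,dv.
\]
Since $H\ne1$, $g_v$ is monotone on $[1,2-v]$ with $|g_v'|\ge av$. By Fubini's theorem the inner integral is at most
$K\min(1,\e/v)$. So $(E|A|)^2\le E|A|^2\le K\e\log(1/\e)$. $\blacksquare$

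\vspace{0.4cm}

\noindent 4.2 {\bf Limits with a prescribed component.} We now drop the balance condition. By superposing
singularities of the above kind, one can insert into a limit law any compactly supported density having more than
half a derivative. Densities are identified with the measures they define.

\head{Theorem 5.} {\em Let $f$ be a probability density with bounded support, and let $1/2<s\le1$.

\noindent{\rm(i)} If $\int|f(x+\e)-f(x)|dx=O(\e^s)$ as $\e\downarrow0$, there are $w$ in $(0,1)$ and a p.m. $\mu$
such that both $\mu$ and $wf+(1-w)\mu$ are limit laws of the sums \eqref{Tn}.

\noindent{\rm(ii)} If $f$ is H\"older of order $s$ on $\RR$, then $\mu$ can be chosen to be a scale mixture of
symmetric $\a$-stable laws.

\noindent{\rm(iii)} Assertion {\rm(i)} is false for every $s$ in $(0,1/2)$.}
\vspace{0.2cm}

The proof is a deconvolution on the multiplicative group $\RR\setminus\{0\}$. Let $\MM$ be the commutative Banach
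algebra of finite signed measures on this group, with the total variation norm $\|\cdot\|$, the multiplicative
convolution $\star$, and the unit $\delta_1$. Ordinary convolution is denoted by $*$. The {\em logarithmic density}
of $\kappa\in\MM$ is its density with respect to $dx/|x|$, viewed on each half-line as a function of $\log|x|$. Put
\[
\osc(\kappa,\e):=\sup_{|v|\le\e}\|\kappa\star\delta_{e^v}-\kappa\|.
\]
This is subadditive in each argument. It is at most $\e$ times the total variation of the logarithmic density, which
is $\int|(xg(x))'|dx$ for a smooth ordinary density $g$. In particular, for a Gaussian law,
\begin{equation}\label{gauss}
\osc(N(m,d^2),\e)\le(2+|m|/d)\e.
\end{equation}
Let $\sigma_\eta$ be the law with c.f. $e^{-|\eta u|^\a}$. It is a mixture of centered Gaussians, so
$\osc(\sigma_\eta,\e)\le2\e$.

\head{Lemma 5.} {\em There are $A,y_0>0$, depending only on $\a$, with the following property. Let $\zeta$ be the
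law of $y_0e^{\varsigma G^2/2}$, with $G$ standard Gaussian. For every $\theta$ in $(0,1/2]$ and $q\ge2$, there are
absolutely continuous $\mu',\mu''$ in $\SS$ such that
\[
\osc\big((\mu'-\mu'')\log q-\theta A\zeta,\ \e\big)\le K\big(\theta^2\sqrt\e+\e\log q+q^{-a}\big)\qquad(0<\e\le1),
\]
where $K$ and $a$ depend only on $\a$.}

\step{Proof.} {\em Step 1: the singular part.} For $n\ge1$ put
\[
y_n(t):=\frac{t+\varsigma n}{t^H},\qquad
\xi_n:=\int_0^\infty e^{-t}\frac{t^n}{n!}\,\delta_{y_n(t)}\frac{dt}t,\qquad\xi:=\sum_{n\ge1}\theta^n\xi_n.
\]
We claim that, for suitable $A$ and $y_0$, and for $0<\e,\eta\le1$,
\begin{equation}\label{three}
\osc(\xi_n,\e)\le K\sqrt\e,\qquad\osc(\xi_1-A\zeta,\e)\le K\e,\qquad\|\xi*\sigma_\eta-\xi\|\le K\eta^a.
\end{equation}

Substitute $t=ne^v$. Then $\xi_n$ is the dilation by $n^{1-H}$ of the image of $w_n(v)dv$ under
$v\mapsto y_1(e^v)$, where
\[
w_n(v):=\frac{n^n}{n!}\exp\{n(v-e^v)\}.
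\]
Each $w_n$ is unimodal, and $w_n\le ew_1\le1$. The function $\ell(v):=\log|y_1(e^v)|$ has derivative
\[
\ell'(v)=\frac{e^v}{e^v+\varsigma}-H.
\]
This is monotone on $\RR$ if $\varsigma=1$, and on each side of $0$ if $\varsigma=-1$. Its only zero is
$v_0:=\log(H/|1-H|)$, where $\ell''$ has the sign $\varsigma$. Its limits at $\pm\infty$ are nonzero, so
$|\ell'(v)|\ge a\min(1,|v-v_0|)$. Put $y_0:=y_1(e^{v_0})$, which is positive.

The interval $|v-v_0|\le\sqrt\e$ carries mass at most $2\sqrt\e$. The rest of the line splits into at most three
intervals, on each of which $y_1(e^v)$ has constant sign, $\ell$ and $1/|\ell'|$ are monotone, and
$1/|\ell'|\le K/\sqrt\e$. The image of each piece has logarithmic density $(w_n/|\ell'|)\circ\ell^{-1}$, whose total
variation is at most $K/\sqrt\e$. This proves the first bound in \eqref{three}.

For the second, split $w_1$ by a smooth cutoff near $v_0$. By the same argument, the part away from $v_0$ has a
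logarithmic density of bounded variation. Near $v_0$ choose a smooth coordinate $z$ with
$\ell=\log y_0+\varsigma z^2$. The remaining part becomes $g(z)dz$, with $g$ smooth, compactly supported, and
$g(0)>0$. Put $A:=\sqrt\pi g(0)$, so that $A\zeta$ is the image of $g(0)e^{-z^2}dz$ under
$z\mapsto y_0e^{\varsigma z^2}$. Write $g(z)-g(0)e^{-z^2}=zg_1(z)$, with $g_1$ a Schwartz function. The image of
$zg_1(z)dz$ under $z\mapsto z^2$ has density $(g_1(\sqrt x)-g_1(-\sqrt x))/2$ on $x>0$. This has bounded variation,
and the second bound follows.

For the third, note that
\[
\int|x|^{-1/2}\xi_n(dx)\le en^{(H-1)/2}\int_0^\infty e^{-t}t^{H/2}|t+\varsigma|^{-1/2}dt,
\]
so that $\xi([-\e,\e])\le K\sqrt\e$. Average the dilations of $\xi$ by $e^v$, $0\le v\le\e$, and then discard the
mass in $[-\e,\e]$. This changes $\xi$ by at most $K\sqrt\e$ in norm. The average has a logarithmic density of total
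variation at most $K/\e$, so the final measure has an ordinary density of total variation at most $K/\e^2$. Hence
$\|\xi*\delta_x-\xi\|\le K(\sqrt\e+|x|/\e^2)$. Taking $\e=\min(1,|x|^{2/5})$ gives
$\|\xi*\delta_x-\xi\|\le K\min(1,|x|^{1/5})$. Integration with respect to $\sigma_\eta$ completes the proof of
\eqref{three}.
\vspace{0.2cm}

\noindent{\em Step 2: a process with this singular part.} For $0\le\theta\le1/2$, let
\[
J_\theta:=\theta\delta_\varsigma+(1-\theta)N(m,1),\qquad m:=-\frac{1+\theta\varsigma}{1-\theta},
\]
a p.m. with mean $-1$. Let $\Lambda_t^\theta$ be $t$ plus a compound Poisson process with L\'evy measure $J_\theta$.
The law of $\Lambda_t^\theta/t^H$ is
\begin{equation}\label{decomp}
e^{-t}\delta_{t^{1-H}}+\sum_{n\ge1}e^{-t}\frac{(\theta t)^n}{n!}\delta_{y_n(t)}+V_t^\theta,
\end{equation}
where $V_t^\theta$ is the contribution of the paths with at least one Gaussian jump.

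Let $N$ and $N'$ be the numbers of Gaussian jumps and of jumps equal to $\varsigma$ up to time $t$. Given these,
$\Lambda_t^\theta$ is Gaussian with variance $N$ and mean $B:=t+mN+\varsigma N'$. One has $EB=0$, $EB^2\le Kt$, and
$E(1/N;N\ge1)\le2E(N+1)^{-1}\le4/t$. So \eqref{gauss} and the Cauchy--Schwarz inequality give
$\osc(V_t^\theta,\e)\le K\e$ for all $t$. Dilations distribute over $*$, and therefore
\begin{equation}\label{smooth}
\osc(V_t^\theta*\sigma_\eta,\e)\le\osc(V_t^\theta,\e)+\osc(\sigma_\eta,\e)\le K\e\qquad(t,\eta>0).
\end{equation}

\noindent{\em Step 3: periodization.} Put $\nu_\theta:=J_\theta$ if $\a>1$, and
$\nu_\theta:=J_\theta+q^{1/4}\delta_{q^{-1/4}}$ if $\a<1$. Lemma~4 applies with an absolute constant $K_0$.
Moreover $L_t^{\nu_\theta}=\Lambda_t^\theta+D_t'$, where $D_t'$ is independent of $\Lambda^\theta$, does not depend
on $\theta$, and is centered with variance at most $q^{-1/4}t$. Put $t_1:=q^{-1/(16H)}$, which exceeds $q^{-1/2}$.
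For $t\ge t_1$ one has $\|D_t'/t^H\|_0\le q^{-1/16}$. Choose $a_0>0$ so that this bound and the one in Lemma~4 are
both at most $Kq^{-2a_0}$, and put $\eta:=q^{-a_0}$.

Let $\mu'$ and $\mu''$ be the averages \eqref{phase} for $\nu_\theta^{[q]}$ and $\nu_0^{[q]}$, each increased by the
L\'evy measure of $\sigma_\eta$. This addition convolves every law in \eqref{phase} with $\sigma_\eta$. So $\mu'$
and $\mu''$ are absolutely continuous members of $\SS$.

Since $\|\sigma_\eta*\delta_x-\sigma_\eta\|\le K\min(1,|x|/\eta)$, deleting a summand $D$ from a r.v. smoothed by
$\sigma_\eta$ changes its law by at most $K\|D\|_0/\eta$ in norm. We delete $D_t$ for all $t$, and $D_t'/t^H$ for
$t\ge t_1$. For $t<t_1$, the laws of $L_t^{\nu_\theta}$ and $L_t^{\nu_0}$ differ by at most $2t$ in norm. For
$t\ge t_1$ we use \eqref{decomp}. Its first term cancels in the difference. Its second term has mass at most
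$\min(t,e^{-t/2})$, so its integral against $dt/t$ can be extended to $(0,+\infty)$ with an error at most $Kq^{-a}$.
Altogether, using the third bound in \eqref{three},
\[
\Big\|(\mu'-\mu'')\log q-\xi-\int_{t_1}^{q^{1/2}}(V_t^\theta-V_t^0)*\sigma_\eta\,\frac{dt}t\Big\|\le Kq^{-a}.
\]
The lemma follows from \eqref{smooth} and the first two bounds in \eqref{three}. $\blacksquare$

\head{Proof of Theorem 5.} Fix a smooth even real function $\chi$, equal to $1$ on $[-1,1]$ and to $0$ outside
$[-2,2]$. Let $P_R\in\MM$ be the measure on $(0,+\infty)$ with Mellin transform
$\int x^{i\tau}P_R(dx)=\chi(\tau/R)$. Put
\[
\Delta_R:=P_{2R}-P_R,\qquad\Delta_R':=P_{4R}-P_{R/2},
\]
so that $\Delta_R'\star\Delta_R=\Delta_R$. If a measure $Q$ on $(0,+\infty)$ has logarithmic density $Rg(Rv)$ with
$\int g=0$, subadditivity gives
\begin{equation}\label{LP}
\|Q\star\kappa\|\le\osc(\kappa,1/R)\int(1+|v|)|g(v)|dv\qquad(\kappa\in\MM).
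\end{equation}
We shall write $P_{R_0}$, and each $\Delta_R$ with $R\ge R_0$, as signed mixtures of dilations of members of $\SS$.
\vspace{0.2cm}

\noindent{\em High frequencies.} The Mellin transform of $\zeta$ is $y_0^{i\tau}(1-i\varsigma\tau)^{-1/2}$. Dividing
by it, we obtain $Q_R$ in $\MM$ with $Q_R\star\zeta=\Delta_R'$. Up to a dilation, $R^{-1/2}Q_R$ has logarithmic
density $Rg_R(Rv)$, where the Fourier transform of $g_R$ is
\[
\big(\chi(\tau/4)-\chi(2\tau)\big)(R^{-1}-i\varsigma\tau)^{1/2}.
\]
This is supported in $1/2\le|\tau|\le8$. So $\int g_R=0$, and the $g_R$, $R\ge1$, form a bounded set of Schwartz
functions. Hence $\|Q_R\|\le K\sqrt R$ and, by \eqref{LP}, $\|Q_R\star\kappa\|\le K\sqrt R\,\osc(\kappa,1/R)$.

For large $R$, apply Lemma~5 with $\e=1/R$ and $q=R^{1/a}$, and call the resulting laws $\mu_R',\mu_R''$. We get
\[
\frac{\log q}{\theta A}\,Q_R\star(\mu_R'-\mu_R'')=\Delta_R'+E_R,\qquad
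\|E_R\|\le K\Big(\theta+\frac{\log R}{\theta\sqrt R}\Big).
\]
Fix $\theta$ and then $R_0\ge2$ so that $\|E_R\|\le1/2$ for $R\ge R_0$. Then $\delta_1+E_R$ has an inverse in $\MM$
of norm at most $2$. Since $(\Delta_R'+E_R)\star\Delta_R=(\delta_1+E_R)\star\Delta_R$, it follows that
\begin{equation}\label{high}
\Delta_R=(\mu_R'-\mu_R'')\star m_R\star\Delta_R,\qquad\text{with }m_R\in\MM,\quad\|m_R\|\le K\sqrt R\log R.
\end{equation}

\noindent{\em Low frequencies.} Let $\mu^\circ$ be a strictly $\a$-stable law, in the standard scale, with
$\varrho:=\mu^\circ((0,+\infty))\ne1/2$. By Zolotarev's formula (Section~2.6 of \cite{Zol}), its transforms with
respect to the characters $|x|^{i\tau}$ and $|x|^{i\tau}\sgn x$ are
\[
\frac{\Gamma(1-i\tau/\a)}{\Gamma(1-i\tau)}\cdot\frac{\sinh\pi\varrho\tau\pm\sinh\pi(1-\varrho)\tau}{\sinh\pi\tau}.
\]
Both are smooth and have no real zeros. Dividing $\chi(\tau/R_0)$ by them, we obtain $m^\circ$ in $\MM$ with
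\begin{equation}\label{low}
P_{R_0}=\mu^\circ\star m^\circ.
\end{equation}

\noindent{\em Proof of} (i). From here on, constants may depend on $f$. Let $f_\e$ be the average of the translates
of $f$ by $x\in[0,\e]$, where $\e\le1$. Then $\|f-f_\e\|\le K\e^s$ and $\int|f_\e'|\le K\e^{s-1}$. As the support is
bounded, this gives $\osc(f,\e)\le K\e^s$. Hence $P_R\star f\to f$ in norm, and $\|\Delta_R\star f\|\le KR^{-s}$ by
\eqref{LP}. By \eqref{high} and \eqref{low},
\[
f=\mu^\circ\star(m^\circ\star f)+\sum_{R=R_0,2R_0,4R_0,\dots}(\mu_R'-\mu_R'')\star(m_R\star\Delta_R\star f).
\]
Since $s>1/2$, the series $\sum R^{1/2-s}\log R$ over these $R$ converges. After relabelling,
\begin{equation}\label{series}
f=\sum_j\mu_j\star\kappa_j,\qquad\mu_j\in\SS\cap\MM,\quad\kappa_j\in\MM,\quad\sum_j\|\kappa_j\|<+\infty.
\end{equation}
Put $M:=\sum_j\mu_j\star|\kappa_j|$. Both $M$ and $f+M=\sum_j\mu_j\star(\kappa_j+|\kappa_j|)$ are positive multiples
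of members of $\SS$. By Lemma~2, assertion (i) holds with $\mu:=M/\|M\|$ and $w:=1/(1+\|M\|)$.
\vspace{0.2cm}

\noindent{\em Proof of} (ii). For $\kappa(dx)=g(x)dx/|x|$ put
\[
\|\kappa\|_\circ:=\sum_{n\in\ZZ}\operatorname{ess\,sup}\{|g(x)|:e^n\le|x|<e^{n+1}\}.
\]
A dilation increases this norm by a factor at most $2$, so $\|m\star\kappa\|_\circ\le2\|m\|\|\kappa\|_\circ$. If $f$
is H\"older of order $s$ with bounded support, then $\|f\|_\circ<+\infty$ and
$\|f\star\delta_{e^v}-f\|_\circ\le K\min(1,|v|^s)$. Consequently $\|\Delta_R\star f\|_\circ\le KR^{-s}$, and
$\sum_j\|\kappa_j\|_\circ<+\infty$ in \eqref{series}.

The density of $\sigma_1$ is bounded away from zero on $1\le|x|\le e$. So there are positive measures $\pi_j$ on
$\{e^n:n\in\ZZ\}$ such that
\[
|\kappa_j|\le\sigma_1\star\pi_j,\qquad\|\pi_j\|\le K\|\kappa_j\|_\circ.
\]
Repeat the argument for (i) with $M:=\sigma_1\star\sum_j\mu_j\star\pi_j$. Then $M/\|M\|$ is a scale mixture of
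$\sigma_1$, and $f+M=\sum_j\mu_j\star(\kappa_j+\sigma_1\star\pi_j)$ is a positive multiple of a member of $\SS$.
\vspace{0.2cm}

\noindent{\em Proof of} (iii). For $0<s<1/2$, the density $f(x)=s(x-1)^{s-1}$ on $(1,2)$ satisfies the hypothesis of
(i). Any p.m. $wf+(1-w)\mu$ gives mass at least $w\e^s$ to $I(1,\e)$. By Theorem~4 it is not a limit law.
$\blacksquare$

\vspace{0.4cm}

\noindent 5. {\bf Final remarks.} The value $\a=1$ has been left out because every p.m. is then a limit: take
$X_n=X_1$ and $b_n=n$. For the values of $\a$ considered here, Theorem~1 decides convergence for every exchangeable
sequence, and Theorem~2 describes all the limits in the three regular cases. We have not obtained an intrinsic
description of the whole class of limit laws. Theorems~3 and~5 show that it is much larger than the class of
mixtures \eqref{mix}, and Theorems~4 and~5 locate its threshold of regularity at one half. We do not know whether
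Theorem~5(i) holds for $s=1/2$, nor whether $1/2$ is the best H\"older exponent in Theorem~5(ii).

Regular variation of $b_n$ and the absence of a nonlinear centering are assumptions of this paper, not conclusions.
One natural question remains open without the former. Suppose $p^*$ is a.s. symmetric and the sums converge in law
under an arbitrary norming $b_n\to+\infty$. Must the limit be a scale mixture of Gaussian laws? By Theorem~2, the
answer is yes for the normings \eqref{Tn}.

\begin{thebibliography}{99}

\bibitem{BCCM} Berkes, I., Cs\'aki, E., Cs\"org\H{o}, S. and Megyesi, Z. (2002). Almost sure limit theorems for sums
and maxima from the domain of geometric partial attraction of semistable laws. In {\em Limit Theorems in Probability
and Statistics I}, 133--157. J\'anos Bolyai Math. Soc., Budapest.

\bibitem{BKS} Berkes, I., Karatzas, I. and Schachermayer, W. (2026). Necessary and sufficient conditions for the
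lacunary/hereditary laws of large numbers. arXiv:2602.23124.

\bibitem{Berman} Berman, S.M. (1962). Limiting distribution of the maximum term in sequences of dependent random
variables. {\em Ann. Math. Statist.} {\bf 33}, 894--908.

\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\em Regular Variation}. Cambridge University
Press.

\bibitem{BCRT} Blum, J.R., Chernoff, H., Rosenblatt, M. and Teicher, H. (1958). Central limit theorems for
interchangeable processes. {\em Canad. J. Math.} {\bf 10}, 222--229.

\bibitem{EZ} Evans, S.N. and Zhou, X. (1999). Identifiability of exchangeable sequences with identically distributed
partial sums. {\em Electron. Comm. Probab.} {\bf 4}, 9--13.

\bibitem{FLR96} Fortini, S., Ladelli, L. and Regazzini, E. (1996). A central limit problem for partially
exchangeable random variables. {\em Theory Probab. Appl.} {\bf 41}, 224--246.

\bibitem{FLR} Fortini, S., Ladelli, L. and Regazzini, E. (2012). Central limit theorem with exchangeable summands
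and mixtures of stable laws as limits. arXiv:1204.4357.

\bibitem{GK} Gnedenko, B.V. and Kolmogorov, A.N. (1954). {\em Limit Distributions for Sums of Independent Random
Variables}. Addison-Wesley.

\bibitem{JH} Jiang, X. and Hahn, M.G. (2003). Central limit theorems for exchangeable random variables when limits
are scale mixtures of normals. {\em J. Theoret. Probab.} {\bf 16}, 543--571.

\bibitem{KT} Klass, M. and Teicher, H. (1987). The central limit theorem for exchangeable random variables without
moments. {\em Ann. Probab.} {\bf 15}, 138--153.

\bibitem{Lin} Lin, J. (2015). A negative answer to a problem of Aldous on determination of exchangeable sequences.
arXiv:1507.00678.

\bibitem{OV83} O'Brien, G.L. and Vervaat, W. (1983). Marginal distributions of self-similar processes with
stationary increments. {\em Z. Wahrsch. Verw. Gebiete} {\bf 64}, 129--138.

\bibitem{OV85} O'Brien, G.L. and Vervaat, W. (1985). Self-similar processes with stationary increments generated by
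point processes. {\em Ann. Probab.} {\bf 13}, 28--52.

\bibitem{Zol} Zolotarev, V.M. (1986). {\em One-dimensional Stable Distributions}. Amer. Math. Soc.

\end{thebibliography}

\end{document}
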